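# A Short Convergence Proof for the Truncated Dai–Liao Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Liao proved that their truncated conjugate gradient method gives $\liminf\|g_k\|=0$ if the level set is bounded, the gradient is Lipschitz continuous near it, the directions satisfy the sufficient descent condition, and the steps satisfy the strong Wolfe conditions. We give a short, self-contained proof of this theorem. If the conclusion failed, one explicit scalar sequence would tend to $+\infty$ and yet be eventually decreasing. The argument compares only consecutive iterations. It also shows that the weak Wolfe conditions and a continuous gradient suffice, the other hypotheses being kept.

**Key Words.** Unconstrained optimization, Conjugate gradient, Dai–Liao method, Potential function, Global convergence.

**AMS Classification.** 65K05, 90C30.

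## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, and consider the problem

$$\min f(x),\qquad x\in R^n. \tag{1.1}$$

Write $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient method for (1.1) chooses step-lengths $\alpha_k>0$ and scalars $\beta_k$, and sets

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

With $y_{k-1}=g_k-g_{k-1}$ and a constant $t\ge0$, Dai and Liao [3] introduced the formula

$$\beta_k=\max\left\{\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\,0\right\}-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{1.4}$$

We refer to (1.2)–(1.4) as the DL+ method. Their main result [3, Theorem 3.6] is that $\liminf\|g_k\|=0$ for this method. It assumes a bounded level set, a Lipschitz continuous gradient near that set, sufficient descent and the strong Wolfe conditions, but no convexity.

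In [4], Gilbert and Nocedal develop the standard argument for results of this kind, for methods with $\beta_k\ge0$. Suppose that the gradients stay away from zero. One lemma shows that the normalized directions change slowly. A second produces long blocks of iterations in which more than half of the steps exceed a fixed length. Such a block would carry the iterates out of the level set. Dai and Liao adapt this scheme to (1.4) by separating the two terms of $\beta_k$, and they also rely on a general convergence theorem from [2].

In [5, Section 3], Hager and Zhang give a more direct version for a related formula. It carries over to (1.4), and it is the simplest earlier argument that we know. They keep the lemma on normalized directions and use it to bound the total length of each block of steps. They then expand a recursion for $\|d_k\|^2$ and estimate the resulting products, block by block, with the arithmetic–geometric mean inequality. Both approaches remain in use: see [7] for the second, and [6] for a recent use of the Gilbert–Nocedal framework.

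The purpose of this paper is to prove the theorem of Dai and Liao without blocks, counting, products or infinite series. Section 2 replaces these by one inequality for a potential function. Section 3 deduces the theorem, followed by two by-products, and Section 4 compares the proofs. The complete proof consists of Lemma 2.1 and Theorem 3.2, and it invokes no result from the literature.

## 2. A Potential Function and Its Consequence for $d_k$

Put $u_k=d_k/\|d_k\|$. Since $s_{k-1}$ is a positive multiple of $u_{k-1}$, we have the identity

$$u_k^Tx_k-u_{k-1}^Tx_{k-1}=\|s_{k-1}\|+(u_k-u_{k-1})^Tx_k. \tag{2.1}$$

So when the iterates are bounded and the direction turns slowly, the length of a step is almost the increment of a bounded sequence. This suggests offsetting the growth of $\ln\|d_k\|$ against that sequence, by means of the potential

$$\Phi_k=\ln\|d_k\|-C\,u_k^Tx_k. \tag{2.2}$$

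The following lemma does so. It does not involve $f$.

**Lemma 2.1.** *Let $x_k$ and $d_k\ne0$ satisfy (1.2) with $\alpha_k>0$. Suppose that there are constants $q<1$ and $C\ge0$ such that*

$$d_k=v_k+b_kd_{k-1},\qquad 0\le b_k\le q+C\|s_{k-1}\|\qquad(k\ge2). \tag{2.3}$$

*If $\{x_k\}$ and $\{v_k\}$ are bounded, then $\|d_k\|$ does not tend to infinity.*

*Proof.* Suppose that $\|d_k\|\to\infty$. Then $\Phi_k\to+\infty$, because $u_k^Tx_k$ is bounded. Dividing the recursion in (2.3) by $\|d_k\|$ gives

$$u_k-\rho_ku_{k-1}=\frac{v_k}{\|d_k\|}\to0,\qquad\text{where }\ \rho_k=\frac{b_k\|d_{k-1}\|}{\|d_k\|}\ge0. \tag{2.4}$$

As $u_k$ and $u_{k-1}$ are unit vectors, $|1-\rho_k|\le\|u_k-\rho_ku_{k-1}\|$. Hence

$$\rho_k\to1\qquad\text{and}\qquad u_k-u_{k-1}\to0. \tag{2.5}$$

In particular, $b_k>0$ for large $k$. For such $k$, by (2.1), (2.5) and $\ln b_k\le b_k-1\le q-1+C\|s_{k-1}\|$,

$$
\begin{aligned}
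\Phi_k-\Phi_{k-1}&=\bigl(\ln b_k-C\|s_{k-1}\|\bigr)-\ln\rho_k-C(u_k-u_{k-1})^Tx_k\\
&\le q-1+o(1).
\end{aligned}
\tag{2.6}
$$

Thus $\Phi_k$ is eventually decreasing, which contradicts $\Phi_k\to+\infty$. $\square$

The main theorem needs only the case $q=0$.

## 3. Convergence Analysis

As in [3], we consider a run that does not stop at a stationary point, so that $g_k\neq0$ for every $k$. The sufficient descent condition requires a constant $c>0$ with

$$g_k^Td_k\le-c\|g_k\|^2\qquad(k\ge1). \tag{3.1}$$

In particular, it gives $d_k\ne0$. The hypotheses on $f$ are those of [3].

**Assumption 3.1.**

(i) *The set $\mathcal L=\{x: f(x)\le f(x_1)\}$ is bounded.*

(ii) *On a neighborhood of $\mathcal L$, the gradient $\nabla f$ has a Lipschitz constant $L>0$.*

By (i) and continuity, $\mathcal L$ is compact. So $f$ is bounded below on $\mathcal L$, and $\|\nabla f\|\le\bar\gamma$ there for some $\bar\gamma>0$.

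For constants $0<\delta<\sigma<1$, the weak Wolfe conditions are

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{3.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{3.3}$$

The strong Wolfe conditions replace (3.3) by $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$, which implies (3.3). The next theorem therefore contains [3, Theorem 3.6].

**Theorem 3.2.** *Let $f$ satisfy Assumption 3.1. If the DL+ method, with any $t\ge0$, generates directions satisfying (3.1) and steps satisfying (3.2)–(3.3), then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise there is $\gamma>0$ with $\|g_k\|\ge\gamma$ for all $k$. By (3.3) and (3.1),

$$d_k^Ty_k\ge(1-\sigma)|g_k^Td_k|\ge m:=(1-\sigma)c\gamma^2>0. \tag{3.4}$$

By (3.2) and (3.1), $f(x_k)-f(x_{k+1})\ge\delta c\gamma^2\alpha_k$. Hence the iterates stay in $\mathcal L$, the values $f(x_k)$ converge, and $\alpha_k\to0$. Since

$$m\le d_k^Ty_k\le L\alpha_k\|d_k\|^2, \tag{3.5}$$

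it follows that $\|d_k\|\to\infty$.

Next, $(g_k^Ts_{k-1})d_{k-1}=(g_k^Td_{k-1})s_{k-1}$. So (1.3)–(1.4) can be written as $d_k=v_k+b_kd_{k-1}$, where

$$b_k=\max\left\{\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},0\right\},\qquad v_k=-g_k-t\left(1+\frac{g_{k-1}^Td_{k-1}}{d_{k-1}^Ty_{k-1}}\right)s_{k-1}. \tag{3.6}$$

By (3.4), the fraction in $v_k$ has absolute value at most $1/(1-\sigma)$. The sequences $\{x_k\}$, $\{s_k\}$ and $\{g_k\}$ are bounded, so $\{v_k\}$ is bounded too. Again by (3.4),

$$0\le b_k\le\frac{\bar\gamma}{m}\|y_{k-1}\|\le\frac{\bar\gamma L}{m}\|s_{k-1}\|. \tag{3.7}$$

Lemma 2.1, with $q=0$ and $C=\bar\gamma L/m$, now contradicts $\|d_k\|\to\infty$. $\square$

This completes the proof of the theorem of Dai and Liao. Taking $q=\frac12$ in the lemma gives two further results. The first removes the Lipschitz condition.

**Theorem 3.3.** *For continuously differentiable $f$, Theorem 3.2 remains true without part (ii) of Assumption 3.1.*

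*Proof.* The constant $L$ was used only in (3.5) and in the last inequality of (3.7). In both places we use instead the uniform continuity of $\nabla f$ on the compact set $\mathcal L$.

Suppose that $d_k$ were bounded along a subsequence. Since $\alpha_k\to0$, along that subsequence we would have $s_k\to0$, hence $y_k\to0$ and $d_k^Ty_k\to0$. This contradicts (3.4), so $\|d_k\|\to\infty$.

Now choose $\eta>0$ such that $\|s_{k-1}\|\le\eta$ implies $\|y_{k-1}\|\le m/(2\bar\gamma)$. Since $\|y_{k-1}\|\le2\bar\gamma$ in every case,

$$0\le b_k\le\frac{\bar\gamma}{m}\|y_{k-1}\|\le\frac12+\frac{2\bar\gamma^2}{m\eta}\|s_{k-1}\|.$$

Lemma 2.1 gives the same contradiction as before. $\square$

The second is the general theorem of Gilbert and Nocedal [4, Theorem 4.3]. In their terminology, a method has *Property (∗)* if, whenever $\|g_k\|$ is bounded above and away from zero, there are $b>1$ and $\lambda>0$ such that for all $k\ge2$,

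$$|\beta_k|\le b,\qquad\text{and}\qquad\|s_{k-1}\|\le\lambda\ \Longrightarrow\ |\beta_k|\le\frac1{2b}. \tag{3.8}$$

**Corollary 3.4** (Gilbert and Nocedal)**.** *Let $f$ satisfy Assumption 3.1, and let the method (1.2)–(1.3) have Property (∗) and $\beta_k\ge0$. Suppose that all $x_k$ lie in $\mathcal L$, that (3.1) holds, and that the Zoutendijk condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ holds. Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* If $\|g_k\|\ge\gamma>0$ for all $k$, then (3.1) and the Zoutendijk condition give $\|d_k\|\to\infty$. But (3.8) gives $0\le\beta_k\le\frac12+(b/\lambda)\|s_{k-1}\|$. This contradicts Lemma 2.1 with $v_k=-g_k$ and $b_k=\beta_k$. $\square$

## 4. Comparison with Earlier Proofs

Table 4.1 lists what each argument uses once the gradients are assumed to stay away from zero.

**Table 4.1.** Ingredients of the three arguments.

| | Dai and Liao [3], after [4] | Hager and Zhang [5] | This paper |
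|---|---|---|---|
| Growth of $d_k$ | $\sum\lVert d_k\rVert^{-2}<\infty$, from [2] | $\sum\lVert d_k\rVert^{-2}<\infty$ | $\lVert d_k\rVert\to\infty$ |
| Change of direction | $\sum\lVert u_k-u_{k-1}\rVert^2<\infty$ | $\sum\lVert u_k-u_{k-1}\rVert^2<\infty$ | $u_k-u_{k-1}\to0$ |
| Control of the steps | Length estimate on blocks | Length estimate on blocks | Identity (2.1) |
| Control of $\lVert d_k\rVert$ | Count of long steps, products of the $\beta_j$ | Expanded recursion, products over blocks | One-step inequality (2.6) |
| Auxiliary choices | Step threshold, block length, starting index | Block length, starting index | None |

Several ingredients of our proof come from this earlier work. The observation that long directions turn slowly, through the normalized recursion (2.4), is due to Gilbert and Nocedal [4]. The splitting (3.6) is that of Dai and Liao [3]. The estimates (3.4)–(3.5) are the usual ones behind Zoutendijk's condition [8]. Hager and Zhang [5] already work with the weak Wolfe conditions and with a linear bound like (3.7), and the inequality $\ln b\le b-1$ does here what the mean inequality does for them. Replacing product estimates by a logarithmic potential has a precedent in the trace and log-determinant function of Byrd and Nocedal [1] for quasi-Newton methods.

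Our contribution is the potential (2.2), used together with (2.1), which we have not seen elsewhere. It turns the two estimates over many iterations, one for the steps and one for the directions, into the single inequality (2.6). As in [3], sufficient descent remains a hypothesis, and the conclusion concerns the lower limit of $\|g_k\|$.
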